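# Limits of Combined Diffusive and Discontinuous Coupling for Synchronization on Fixed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous agents can be synchronized exactly by supplementing diffusive coupling with sign coupling on a second graph. The known guarantee requires a diagonal dominance condition on the inner coupling matrices. We determine how far it can be relaxed on fixed undirected networks with node and edge weights. For pairs of matrices outside a proper algebraic set, it has exactly one alternative, a phase condition given by linear matrix inequalities. If either condition holds, large gains synchronize Lipschitz agents with bounded mismatch on every network with connected layers. If neither holds, there is such a network on which even identical integrators fail to synchronize, for all positive gains. When the diffusive matrix is the identity and the discontinuous one is a planar rotation, the known limit of 45° is sharp, although each layer alone works up to 90°. For angles with rational tangent, the counterexamples can be taken unweighted.

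## I. Introduction

Diffusive coupling generally brings non-identical agents only within a bounded distance of each other [3]. Coraggio, DeLellis and di Bernardo [1] removed the residual error by adding a layer of sign coupling, extending their work on piecewise-smooth agents [2]. Their theorem applies to any two connected graphs. It asks that the inner coupling matrices $\Gamma$ and $\Gamma_d$ of the layers admit a common $P\succ0$ such that $P\Gamma$ has positive definite symmetric part and $P\Gamma_d$ is diagonally dominant.

This requirement comes from a quadratic Lyapunov function, and other tools suggest that it is conservative. Sign protocols for consensus [4], [5] are closely tied to the total variation of a graph [6]. For a single system with relay feedback, an $\ell_1$ Lyapunov function needs only diagonal stability [7], [8]. For linear networks, phase conditions are available [9]. If $\Gamma=I$ and $\Gamma_d$ is a rotation, the hypothesis of [1] stops at 45°, whereas the total variation shows that the sign layer alone works up to 90°.

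To our knowledge, no converse to [1], [2] has been published. The failure of one Lyapunov function does not give a converse. One needs two fixed graphs and a solution that never converges.

In this paper we construct such solutions. We first give a new sufficient condition, using multipliers in the tradition of Popov and of Zames and Falb [10]. Our main result, Theorem 5, assumes that $\Gamma$ is positive stable and $\Gamma_d$ is invertible. It shows that if the non-strict forms of both conditions fail, then one weighted network has a non-synchronous periodic orbit for all positive gains. This yields a classification of generic pairs in every dimension, and the phase diagram of planar rotations up to its boundary. In particular, two layers that each synchronize a network can sustain an oscillation together.

The nearest idea we know is the exactness of the Zames–Falb test for discrete-time loops with nonlinearities of arbitrary dimension [11]. There, the destabilizing nonlinearity is chosen freely. Here it is fixed, and only the network can be chosen. We also use a separation argument like the one for diagonal stability in [12], Riesz products, and a discrete form of Gaussian integration by parts.

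## II. Problem description and preliminaries

We consider agents $x_i\in\mathbb R^n$, $i=1,\dots,N$, governed by

$$\dot x_i=f_i(x_i;t)+\frac{c}{w_i}\Gamma\sum_j a_{ij}(x_j-x_i)+\frac{c_d}{w_i}\Gamma_d\sum_j a^d_{ij}\operatorname{sign}(x_j-x_i). \tag{1}$$

The sign acts componentwise. A *network* consists of node weights $w_i>0$ and symmetric edge weights $a_{ij},a^d_{ij}\ge0$ defining two connected graphs $\mathcal G,\mathcal G_d$. It is *unweighted*, as in [1], if $w_i=1$ and all edge weights are 0 or 1. The agents satisfy

$$\|f_i(x;t)-f_j(y;t)\|\le \ell\|x-y\|+m\qquad\text{for all } i,j,x,y,t. \tag{2}$$

*Notation.* Let $W=\operatorname{diag}(w_i)$, let $L$ be the Laplacian of $\mathcal G$, and let $x^k\in\mathbb R^N$ collect the $k$-th components of the agents. Set $\mathrm{TV}(y)=\sum_{i<j}a^d_{ij}|y_i-y_j|$.

Solutions are those of Filippov [13]. Thus the last term of (1) is $-c_d\Gamma_dg_i/w_i$ with $g^k\in\partial\mathrm{TV}(x^k)$, and $\frac{d}{dt}\mathrm{TV}(x^k)=(g^k)^{\mathsf T}\dot x^k$ almost everywhere.

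We write $\operatorname{sym}A$ and $\operatorname{her}A$ for the symmetric and Hermitian parts, and $\mu_\infty^-(A)=\min_k(A_{kk}-\sum_{l\ne k}|A_{kl}|)$. When $\Gamma_d$ is invertible, we set

$$G=\Gamma_d^{-1},\qquad H=\Gamma_d^{-1}\Gamma .$$

A matrix is *positive stable* if its eigenvalues have positive real parts. For such a $\Gamma$, Lyapunov's theorem says that a Hermitian $\Phi$ with $\operatorname{her}(\Phi\Gamma)\succeq0$ satisfies $\Phi\succeq0$.

*Control objective.* We seek the pairs of matrices for which sufficiently large gains work on every network.

**Definition 1 (Universal pair).** The pair $(\Gamma,\Gamma_d)$ is *universal* if every network admits $\kappa>0$ with the following property. Whenever (2) holds, $c>\kappa\ell$ and $c_d>\kappa m$, each solution of (1) on $[0,\infty)$ satisfies $x_i-x_j\to0$ for all $i,j$.

**Definition 2 (Dominance and phase conditions).**

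- **(A)** There is a symmetric $P\succ0$ with $\operatorname{sym}(P\Gamma)\succ0$ and $\mu_\infty^-(P\Gamma_d)>0$.
- **(B)** $\Gamma_d$ is invertible, and there are real diagonal $D,E\succ0$ such that $\Lambda=D-\mathrm iE$ satisfies

$$\operatorname{her}(\mathrm i\Lambda G)\succ0,\qquad \operatorname{her}(\Lambda H)\succ0. \tag{3}$$

Their non-strict forms are as follows.

- **(A₀)** There is a nonzero symmetric $P\succeq0$ with $\operatorname{sym}(P\Gamma)\succeq0$ and $\mu_\infty^-(P\Gamma_d)\ge0$.
- **(B₀)** There is a nonzero complex diagonal $\Lambda$ with $\operatorname{Re}\Lambda\succeq0$, $\operatorname{her}(\mathrm i\Lambda G)\succeq0$ and $\operatorname{her}(\Lambda H)\succeq0$.

Condition (A) is the hypothesis of [1], [2].

**Lemma 3.** *Suppose (3) holds with $\Lambda=D-\mathrm iE$, where $D\succ0$ and $E$ are real diagonal. Then $\operatorname{sym}(EG)\succ0$ and $\operatorname{sym}(DH)\succ0$. Moreover, $\Gamma$ is positive stable if and only if $E\succ0$.*

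*Proof.* Testing (3) on real vectors gives the first claim, so $E$ is invertible. Both inequalities in (3) hold along the segment from $(G,H)$ to $(E,I)$. On this segment $G$ is invertible. So is $\mathrm i\omega G+H$ for $\omega\ge0$, and by conjugation for all real $\omega$. Hence no eigenvalue of $G^{-1}H$ meets the imaginary axis as this matrix moves from $\Gamma$ to $E^{-1}$. ∎

## III. Convergence under either condition

**Proposition 4.** *If (A) or (B) holds, then $(\Gamma,\Gamma_d)$ is universal, and synchronization occurs in finite time.*

*Proof.* Let $e_i$ be the deviation of $x_i$ from the $w$-weighted mean, and put $y(t)=(c/c_d)e(t/c)$. Then

$$\dot y=-(W^{-1}L\otimes\Gamma)y-(W^{-1}\otimes\Gamma_d)g+\eta,\qquad\|\eta\|\le\varepsilon(1+\|y\|), \tag{4}$$

where $g^k\in\partial\mathrm{TV}(y^k)$ and $\varepsilon=O(1/\kappa)$. We show that $y$ vanishes in finite time if $\varepsilon$ is small.

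Under (A), the argument is that of [1]. The function $V=\sum_iw_iy_i^{\mathsf T}Py_i$ satisfies $\dot V\le-(\gamma-O(\varepsilon))(\|y\|^2+\|y\|)$ for some $\gamma>0$.

Assume (B). By Lemma 3, the linear part of (4) is Hurwitz on the zero-mean subspace. Since $g$ is bounded, all solutions eventually remain in a ball $\|y\|\le\rho_2$, independent of small $\varepsilon$.

Near the origin, take $V=\sum_kE_{kk}\mathrm{TV}(y^k)$. Then

$$\dot V=-\sum_iw_i^{-1}g_i^{\mathsf T}E\Gamma_dg_i+O(\|y\|+\varepsilon). \tag{5}$$

Here $\operatorname{sym}(E\Gamma_d)=\Gamma_d^{\mathsf T}\operatorname{sym}(EG)\Gamma_d\succ0$. Also, $\|g\|$ is bounded below for $y\ne0$, because $g^{\mathsf T}y=\sum_k\mathrm{TV}(y^k)$. Thus there is $\rho_1>0$ such that any solution reaching $\|y\|\le\rho_1$ vanishes in finite time and stays at zero.

Suppose the claim fails along a sequence $\varepsilon\to0$. Time shifts and the Arzelà–Ascoli theorem give a solution of (4) with $\eta=0$, defined on $\mathbb R$, with $\rho_1\le\|y\|\le\rho_2$. The set of such solutions is compact under locally uniform convergence and is shift invariant. It therefore carries a shift-invariant probability measure.

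We obtain a stationary process $y(t)=\int e^{\mathrm i\omega t}dZ(\omega)$. Its paths are uniformly Lipschitz, so its spectral measure has a finite second moment. Since $g=-(W\otimes G)\dot y-(L\otimes H)y$, we have

$$r_k(\tau):=\mathbb E\big[y^k(\tau)^{\mathsf T}g^k(0)\big]=\int e^{-\mathrm i\omega\tau}d\zeta_k(\omega),$$

where $d\zeta_k=-\mathbb E\big[(dZ^k)^*\big((\mathrm i\omega W\otimes G+L\otimes H)dZ\big)^k\big]$.

Convexity and stationarity give

$$r_k(0)-r_k(\tau)\ge\mathbb E\,\mathrm{TV}(y^k(0))-\mathbb E\,\mathrm{TV}(y^k(\tau))=0 .$$

Put $I_k=\int_{\omega>0}\omega\,d\zeta_k$. Since $r_k$ is real and maximal at zero,

$$2\operatorname{Im}I_k=r_k'(0)=0,\qquad 2\pi\operatorname{Re}I_k=\int_0^\infty\frac{2r_k(0)-r_k(\tau)-r_k(-\tau)}{\tau^2}d\tau\ge0 .$$

Consequently,

$$0\le\operatorname{Re}\sum_k\Lambda_{kk}I_k=-\int_{\omega>0}\omega\,\mathbb E\Big[dZ^*\big(\omega W\otimes\operatorname{her}(\mathrm i\Lambda G)+L\otimes\operatorname{her}(\Lambda H)\big)dZ\Big].$$

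By (3), the spectral measure is concentrated at zero. Hence $y$ is almost surely an equilibrium, and $(L\otimes H)y+g=0$. Multiplying by $y^{\mathsf T}(I\otimes D)$ gives

$$y^{\mathsf T}(L\otimes DH)y+\sum_kD_{kk}\mathrm{TV}(y^k)=0.$$

By Lemma 3 this forces $y=0$, contradicting $\|y\|\ge\rho_1$. ∎

The proof uses (2) only along the solution and after some finite time. It therefore also applies when the network is ultimately bounded to a ball on which (2) holds.

## IV. Periodic orbits at all coupling gains

The nodes of our networks will be labelled by the trajectories they are to follow. We first describe the space of labels, assuming that $\Gamma$ is positive stable and $\Gamma_d$ is invertible.

*Step functions and patterns.* All functions of time in this construction are antiperiodic, that is, $x(t+\pi)=-x(t)$. Fix an integer $M\ge2$, let $h=\pi/M$, and call $[\alpha h,(\alpha+1)h]$ cell $\alpha$.

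Let $\mathcal F$ be the space of $\mathbb R^n$-valued functions that are constant inside each cell. We identify it with $\mathbb R^r$, where $r=nM$, using indices $b=(\alpha,k)$ with $0\le\alpha<M$. Let $J_bf$ be the jump of $f^k$ at $\alpha h$. These $r$ functionals are independent, since an antiperiodic constant is zero. A *pattern* is an element $s\in\{\pm1\}^r\subset\mathcal F$, and $\mathbb E_s$ denotes the average over all patterns.

Let $\mathcal C$ be the space of continuous functions that are $C^1$ on each cell, with norm $\|x\|_\infty+\|\dot x\|_\infty$. We say that $x\in\mathcal C$ *follows* $s$ if each $x^k$ vanishes exactly at the jumps of $s^k$, has nonzero one-sided derivatives there, and has sign $s^k$ elsewhere.

*Labels.* For $\mu>0$, let $\mathcal R_\mu f$ be the unique antiperiodic solution of $G\dot x+\mu Hx=f$. For $f\in\mathcal F$, with value $f_\alpha$ on cell $\alpha$, this solution satisfies

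$$x((\alpha+1)h)=e^{-\mu h\Gamma}x(\alpha h)+(I-e^{-\mu h\Gamma})(\mu H)^{-1}f_\alpha . \tag{6}$$

Hence $f$ corresponds bijectively to the values of $\mathcal R_\mu f$ at the grid points.

Given rates $\mu_1,\dots,\mu_q>0$, let $\mathcal X=\mathcal F^q$. For $p=(p_1,\dots,p_q)\in\mathcal X$, define

$$x_p=\sum_\nu\mathcal R_{\mu_\nu}p_\nu,\qquad Fp=-\sum_\nu p_\nu,\qquad\Omega p=(\mu_\nu p_\nu)_\nu .$$

Then

$$G\dot x_p=-Fp-Hx_{\Omega p}. \tag{7}$$

By (6), the functionals $\mathrm{ev}_{(\alpha,k)}(p)=x_p^k(\alpha h)$, together with the entries of $p_2,\dots,p_q$, are coordinates on $\mathcal X$. For a fixed $\varepsilon>0$, define the lattice

$$\mathcal L=\{p:\ \varepsilon\,\mathrm{ev}_b(p)\in\mathbb Z\text{ for all }b,\quad p_2,\dots,p_q\in\mathbb Z^r\}.$$

The set $C_s=\{v:x_v\text{ follows }s\}$ is a relatively open convex cone in the subspace

$$\mathcal X_s=\{v:\mathrm{ev}_b(v)=0\text{ whenever }J_bs\ne0\},$$

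which is spanned by lattice vectors. For $v\in C_s$ we write $s(v)=s$.

*Frameworks.* A *framework* is a finite collection of weighted nodes $p\in\mathcal L$ and weighted links. A diffusive link may join any two distinct lattice points. A sign link may join $p$ and $p'$ if $p-p'$ lies in some $C_s$. The *residual* at $p$ is

$$w_p(Fp,\Omega p)-\Big(\sum_{p'}a^d_{pp'}s(p-p'),\ \sum_{p'}a_{pp'}(p-p')\Big)\in\mathcal F\times\mathcal X. \tag{8}$$

It is linear in the weights. Weights are nonnegative unless stated otherwise, and frameworks are added by adding weights.

Suppose that all residuals vanish, all vertices have positive weight, and both layers are connected. Then (7) shows that the functions $x_p$ solve (1) with $f_i=0$ and $c=c_d=1$.

In the next statement, $\delta_{\mathcal G_d}$ is the minimum density of [1], [2]. It is the minimum, over cuts with sides of sizes $N_1,N_2$, of $N/(2N_1N_2)$ times the number of cut edges.

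**Theorem 5.** *If*

*(a) $\Gamma$ is positive stable and $\Gamma_d$ is invertible;*

*(b) neither (A₀) nor (B₀) holds;*

*then*

*(i) there is a network on which (1), with $f_i=0$, has a non-synchronous periodic solution for all $c,c_d>0$. Along it, the arguments of the sign functions have only isolated zeros, so no sliding occurs;*

*(ii) if $\Gamma=I$ and $\Gamma_d$ is rational, some unweighted network with $f_i=0$ has a non-synchronous periodic solution for all $c,c_d>0$. In general, this conclusion holds for some pairs arbitrarily close to $(\Gamma,\Gamma_d)$;*

*(iii) for the given pair, there is a sequence of unweighted networks, agents and gains, each with a non-synchronous periodic solution, such that $\ell=0$, $m\to0$, $c\lambda_2(L)\to\infty$ and $c_d\delta_{\mathcal G_d}\to\infty$.*

*Proof.* If $x(t)$ solves (1) with $f_i=0$ and unit gains, then $(c_d/c)x(ct)$ solves it with gains $c,c_d$. So one choice of positive gains suffices in (i) and (ii).

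Lemma 11 (see Appendix) provides $M$, the rates, an inner product on $\mathcal X$ with norm $|\cdot|$, and vectors $v_s\in C_s$, such that $\Omega$ is self-adjoint and positive definite and

$$Fp=\mathbb E_s\big[\langle v_s,p\rangle s\big]\qquad\text{for all }p\in\mathcal X. \tag{9}$$

Lemma 12 provides a finite *core* $\{p\in\mathcal L:|p|\le\rho_0\}$ into which any residual can be moved at polynomial cost. We build a framework with exponentially small residuals and then correct it.

*Step 1: links for the final correction.* Consider the residuals of frameworks with weights of arbitrary sign. Those supported in the core form a finite-dimensional space $\mathcal W$. Choose preimages of a basis. This gives a linear right inverse on $\mathcal W$ that uses only a finite set $\mathcal E$ of nodes and links.

Enlarge $\mathcal E$ so that it contains the core and connects it in each layer. This is possible for the sign layer because each coordinate basis vector of $\mathcal L$ lies in some $\mathcal X_s$, and is therefore a difference of two lattice points of $C_s$.

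*Step 2: link types.* Give a sign link with difference vector $v$ the force $z=(s(v),0)$, and a diffusive link the force $z=(0,v)$. We claim that there are finitely many link types $(v_e,z_e)$, including all those in $\mathcal E$, and numbers $\kappa_e>0$ such that

$$(Fp,\Omega p)=\sum_e\kappa_e\langle v_e,p\rangle z_e . \tag{10}$$

Indeed, every point of $C_s$ is a positive combination of lattice points of $C_s$. Every positive definite operator is a positive combination of operators $\langle v,\cdot\rangle v$ with $v\in\mathcal L$. Apply these facts to the $v_s$ in (9) and to $\Omega$, after subtracting small multiples of the prescribed types.

*Step 3: a Gaussian framework.* For large $R$, give each lattice point with $|p|\le R^2$ the weight $w_p=\exp(-|p|^2/2R^2)$. Fix a type $e$, and put $\psi(p)=\kappa_ew_p\langle v_e,p\rangle$, with $\psi=0$ outside the ball. When $p$ and $p+v_e$ both lie in the ball, join them by a link of type $e$ with weight

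$$-\sum_{j\le0}\psi(p+jv_e)\quad\text{if }\langle v_e,p\rangle<0,\qquad\qquad\sum_{j\ge1}\psi(p+jv_e)\quad\text{otherwise.}$$

These weights are positive. The weights of the nodes and links of $\mathcal E$ stay bounded away from zero as $R\to\infty$.

Split the residual by types using (10). On each chain $p+\mathbb Zv_e$, the part of type $e$ telescopes to zero at all but one point. There it equals $z_e\sum_j\psi(p+jv_e)$.

Without truncation to the ball, Poisson summation bounds this sum by $O(R^3e^{-2\pi^2R^2/|v_e|^2})$, uniformly over chains. Truncation changes it by $O(e^{-R^2/4})$. All residuals are therefore $O(e^{-\gamma R^2})$ for some $\gamma>0$.

*Step 4: exact correction.* At each node outside the core, write the negative of its residual as a sum of two nonzero vectors of size $O(e^{-\gamma R^2})$. Add the frameworks that Lemma 12 associates with these vectors. Now every vertex has positive weight, and both layers are connected.

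The remaining residual lies in $\mathcal W$. It tends to zero as $R\to\infty$, because both the number of corrected nodes and the cost of each correction are polynomial in $R$. Cancel it with the right inverse from Step 1. For large $R$ all weights remain positive.

Across each sign link, $x_p-x_{p'}$ follows a pattern. This proves (i).

*Step 5: unweighted networks.* Lemma 11 allows small perturbations of the rates and of both matrices. Choose $\varepsilon$ small and move the rates into $\varepsilon\mathbb N$. Perturb $\Gamma$ so that $e^{-\varepsilon h\Gamma}$ is rational, and then $\Gamma_d$ so that $H$ is rational. If $\Gamma=I$ and $\Gamma_d$ is rational, it suffices to choose $\varepsilon$ with $e^{-\varepsilon h}\in\mathbb Q$, leaving the matrices unchanged.

By (6), the functionals $\varepsilon\,\mathrm{ev}_b$ are rational, so $\mathcal L$ consists of rational points. The vanishing of (8) is then a homogeneous rational linear system in $(w,a/\varepsilon,a^d)$. It has a positive solution on the nodes and links constructed above, and hence a positive integer solution. Absorbing $\varepsilon$ into $c$, we may assume all weights are integers.

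Let $d_{ij}=a_{ij}w_i^{-1}\prod_lw_l$. Replace node $i$ by a class of $Bw_i$ nodes, where $B$ is a sufficiently divisible integer. If $a_{ij}>0$, cover classes $i$ and $j$ by disjoint complete bipartite graphs, each with $d_{ji}$ nodes in class $i$ and $d_{ij}$ nodes in class $j$. Do the same for the sign layer, and make each class a clique in both layers.

Both graphs are connected. Giving each node the trajectory of its class, with $\operatorname{sign}0=0$, solves (1) with the gains divided by $\prod_lw_l$. This proves (ii).

*Step 6: arbitrary real pairs.* Start from the network of (i), and fix $\gamma>0$ with $\gamma\max(a_{ij},a^d_{ij})\le w_iw_j/2$. For large $B$, replace node $i$ by a clique of $\lfloor Bw_i\rfloor$ nodes in both layers. Place $\lfloor\gamma B^2a_{ij}\rfloor$ diffusive edges between classes $i$ and $j$, with degrees on each side differing by at most one. Treat the sign layer likewise.

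Each node of class $i$ has $\gamma Ba_{ij}/w_i+O(1)$ diffusive neighbours in class $j$, and similarly for the sign layer. With $c=c_d=1/(\gamma\sqrt B)$, the trajectories $x_i(\sqrt B\,t)$ therefore solve (1) for suitable periodic inputs $f_i(t)=O(B^{-1/2})$.

Finally, let $\mathcal D$ be the Dirichlet form of either graph at a scalar vector. The cliques bound the sum of squared deviations from the class means by $O(\mathcal D/B)$. The edges between classes then bound the squared differences of class means by $O(\mathcal D/B^2)$. Both algebraic connectivities are thus at least a constant times $B$. Testing the Laplacian on indicator vectors shows that the minimum density of a graph is at least half its algebraic connectivity. This proves (iii). ∎

**Remark 6.** The other hypotheses of [1] do not remove the orbits in (i) and (ii). Take $f_i(x)=\operatorname{proj}(x)-x$, where $\operatorname{proj}$ is the projection onto the unit ball. These agents are Lipschitz and strongly strictly semipassive. For large $c$ and $c_d\le c$, the network is ultimately bounded to a ball independent of the gains. The periodic orbit lies in the region where $f_i=0$ whenever $c_d/c$ is small. Hence no thresholds $c^*,c_d^*$ exist for these agents.

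## V. Classification of the coupling matrices

**Theorem 7.** *For each $n$, there is a proper algebraic subset $\mathcal Z$ of $\mathbb R^{n\times n}\times\mathbb R^{n\times n}$ such that, for $(\Gamma,\Gamma_d)\notin\mathcal Z$,*

*(i) if (A) or (B) holds, the pair is universal;*

*(ii) otherwise, there is a network on which (1), with $f_i=0$, has a solution that does not synchronize, for all $c,c_d>0$.*

*Proof.* Part (i) is Proposition 4. For (ii), choose $\mathcal Z$ to contain the following sets, all semialgebraic with empty interior:

- the boundaries of the sets defined by (A) and by (B);
- the pairs for which $\Gamma_d$ is singular or $\Gamma$ has an eigenvalue on the imaginary axis;
- the pairs for which an entry of $G$ or $H$, or a principal minor of $G$, vanishes;
- the pairs for which some vector $G_{UU}^{-1}\sigma$, extended by zeros, is not cyclic for $\Gamma$. Here $\emptyset\ne U\subseteq\{1,\dots,n\}$ and $\sigma\in\{\pm1\}^U$.

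Take a pair outside $\mathcal Z$ satisfying neither (A) nor (B). Then no sufficiently close pair satisfies either condition. If $\Gamma$ is not positive stable, two nodes diverge from suitable large initial data, since the sign term is bounded. So assume $\Gamma$ is positive stable.

We first exclude (A₀). Suppose it holds. If $P\succ0$, then $(\Gamma+\varepsilon P^{-1},\Gamma_d+\varepsilon P^{-1})$ satisfies (A) for all $\varepsilon>0$, a contradiction. Thus $P$ is singular. Its kernel is $\Gamma$-invariant, because $Pu=0$ gives $u^{\mathsf T}\operatorname{sym}(P\Gamma)u=0$ and hence $P\Gamma u=0$.

Choose a nonzero $u\in\ker P$ with minimal support $U$. Put $\sigma=\operatorname{sign}u_U$ and $R=P\Gamma_d$. Since $u^{\mathsf T}R=0$,

$$0=\sum_{k\in U}|u_k|\,\sigma_k(R_{UU}\sigma)_k,\qquad\text{while}\qquad\sigma_k(R_{UU}\sigma)_k\ge\sum_{l\notin U}|R_{kl}| .$$

So $R_{UU^c}=0$ and $R_{UU}\sigma=0$. By minimality of $U$, the left kernel of $R_{UU}$ is one-dimensional, so its right kernel is spanned by $\sigma$. Now $RGu=Pu=0$ shows that $u_U$ is a multiple of $G_{UU}^{-1}\sigma$. Thus $u$ is cyclic for $\Gamma$, which forces $P=0$. Hence (A₀) fails.

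If (B₀) also fails, Theorem 5 applies. Suppose instead that it holds with $\Lambda=D-\mathrm iE$. We use the fact that a positive semidefinite matrix with a zero diagonal entry has a zero row.

If some $E_{kk}=0$, then $\Lambda_{kk}G_{kl}=\overline{\Lambda_{ll}}G_{lk}$ for all $l$, so $E=0$. Then $P=DG$ is symmetric and satisfies (A₀), which is excluded. Thus $E$ is invertible.

If $D\succ0$, then $(G+\varepsilon E,H+\varepsilon I)$ satisfies (3). By Lemma 3, nearby pairs satisfy (B), which is also excluded. So some $D_{kk}=0$. The zero-row argument for $\operatorname{her}(\Lambda H)$ then shows that $D=0$ and that $Q=EH$ is symmetric. Moreover, $\operatorname{sym}(Q\Gamma^{-1})=\operatorname{sym}(EG)\succeq0$, so the invertible matrix $Q$ is positive definite.

If $E\succ0$, then $(G+\varepsilon I,H)$ satisfies (3) with multiplier $(\delta-\mathrm i)E$ for $0<\delta\ll\varepsilon$, again a contradiction. Hence some $E_{kk}<0$.

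For two nodes with unit weights, put $z=x_1-x_2$ and $V=\frac c2z^{\mathsf T}Qz+c_d\sum_kE_{kk}|z_k|$. Then $\dot V=-\frac12\dot z^{\mathsf T}EG\dot z\le0$. The function $V$ takes negative values, and a solution starting at such a value cannot tend to zero. ∎

By this proof and Theorem 5(ii), every open set of pairs that work on all unweighted networks lies in the closure of the set defined by (A) or (B).

## VI. Application to planar rotations

Let $\operatorname{Rot}(\theta)$ denote the rotation of $\mathbb R^2$ by $\theta$. Consider

$$\Gamma=\operatorname{Rot}(\varphi),\qquad\Gamma_d=\operatorname{Rot}(\theta),\qquad|\varphi|,|\theta|<\pi/2 .$$

Each layer alone synchronizes integrators on every network. For the diffusive layer this follows from positive stability. For the sign layer, the total variation has derivative $-\cos\theta\sum_i\|g_i\|^2/w_i$.

**Corollary 8.** *The pair is universal if*

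$$|\theta|<\pi/4\qquad\text{or}\qquad|\theta|+|\theta-\varphi|<\pi/2 .$$

*If both inequalities are strictly reversed, the conclusions of Theorem 5 hold.*

*Proof.* If $|\theta|<\pi/4$, then (A) holds with $P=I$. For $\Lambda=e^{-\mathrm i\psi}I$, the matrices in (3) have eigenvalues $\sin(\psi\pm\theta)$ and $\cos(\psi\pm(\theta-\varphi))$. So (B) holds if $|\theta|<\psi<\pi/2-|\theta-\varphi|$ for some $\psi$.

Conversely, $\operatorname{Rot}(\pi/2)$ is a signed permutation commuting with both matrices. Conjugation by it preserves (A₀) and (B₀), and adding $P$ or $\Lambda$ to its conjugate gives a scalar matrix.

For (A₀) this scalar is positive, so $\cos\theta\ge|\sin\theta|$. For (B₀) it is nonzero. Otherwise both Hermitian parts would vanish, so $\Phi=\Lambda G$ would be Hermitian with $\operatorname{her}(\Phi\Gamma)=0$, forcing $\Lambda=0$. We may therefore take $\Lambda=e^{-\mathrm i\psi}I$ with $|\psi|\le\pi/2$. The eigenvalues above then give $|\theta|\le\psi\le\pi/2-|\theta-\varphi|$. ∎

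Positive factors in either matrix can be absorbed into the gains. For example, take

$$\Gamma=I,\qquad\Gamma_d=\begin{bmatrix}1&-b\\ b&1\end{bmatrix},\qquad\mu_\infty^-(\Gamma_d)=1-|b| .$$

The theorem of [1] applies when $|b|<1$. For every rational $b$ with $|b|>1$, there are two connected unweighted graphs such that either layer alone synchronizes the integrators, while the two together have a non-synchronous periodic orbit for all positive gains.

Rotating the diffusive layer can repair this failure. At $\theta=60^\circ$, the pair is universal for $30^\circ<\varphi<90^\circ$ and is not universal for $-90^\circ<\varphi<30^\circ$.

## VII. Conclusions

For generic coupling matrices and weighted networks, the dominance hypothesis of [1] can be enlarged by the phase condition (B) and by nothing else. For identity diffusion and planar rotations, its limit of 45° is sharp even on unweighted graphs.

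We have not settled the exceptional pairs, or given explicit thresholds under (B). Our construction gives no useful bound on the size of the networks and does not determine whether their periodic orbits are stable.

## Appendix

Throughout, hypotheses (a) and (b) of Theorem 5 hold. Define the convex cone

$$\mathcal T=\{\mathrm iXG^{\mathsf T}-YH^{\mathsf T}:\ X,Y\succ0\text{ Hermitian}\}.$$

**Lemma 9 (A kernel with a dominant peak).** *There is a finite sum $K(t)=\operatorname{Re}\sum_jT_je^{\mathrm ijt}$, over $j=1,3,\dots,2J-1$ and with $T_j\in\mathcal T$, such that for every $k$:*

- *$K_{kk}(t)<K_{kk}(0)$ for $t\notin2\pi\mathbb Z$, and $K_{kk}''(0)<0$;*
- *$|K_{kl}(t)|<K_{kk}(0)$ for all $t$ and all $l\ne k$.*

*Proof.* For any complex matrix $\Lambda$ and $T=\mathrm iXG^{\mathsf T}-YH^{\mathsf T}$,

$$\operatorname{Re}\operatorname{tr}(\Lambda T^*)=-\operatorname{tr}\big(\operatorname{her}(\mathrm i\Lambda G)X\big)-\operatorname{tr}\big(\operatorname{her}(\Lambda H)Y\big). \tag{11}$$

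We claim that some $T'\in\mathcal T$ satisfies $\operatorname{Re}T'_{kk}>0$ and $\operatorname{Re}T'_{kk}>|\operatorname{Re}T'_{kl}|$ for all $k$ and $l\ne k$. Otherwise, separation and (11) give a real $R\ne0$ with $\mu_\infty^-(R)\ge0$, $\operatorname{her}(\mathrm iRG)\succeq0$ and $\operatorname{sym}(RH)\succeq0$. The matrix $\operatorname{her}(\mathrm iRG)$ has zero trace and so vanishes. Thus $P=RG$ is symmetric, and by Lyapunov's theorem it satisfies (A₀). This proves the claim. Write $T'_{kk}=a_k+\mathrm ib_k$.

The diagonals of elements of $\mathcal T$ form an open cone in $\mathbb C^n$. Indeed, if a diagonal $\Lambda$ annihilates $\mathcal T$, then by (11) the matrix $\Phi=\Lambda G$ is Hermitian with $\operatorname{her}(\Phi\Gamma)=0$, so $\Lambda=0$. This cone meets $(0,\infty)^n$, since otherwise separation gives (B₀). Hence there is $T''\in\mathcal T$ with $T''_{kk}=d_k-\mathrm ib_k$, where all $d_k$ are as large as we wish.

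Summing over $j=1,3,\dots,2J-1$, set

$$\phi_1(t)=\sum_j\frac{e^{\mathrm ijt}}j,\qquad\phi_2(t)=\frac1J\sum_je^{\mathrm ijt},\qquad K=\operatorname{Re}(\phi_1T'+\phi_2T'').$$

Both $\phi_1'(0)$ and $\phi_2'(0)$ equal $\mathrm iJ$, and the second derivatives are $O(J^2)$. The functions $\operatorname{Im}\phi_1$ are uniformly bounded, being Fourier partial sums of a square wave. Thus $|\operatorname{Im}(\phi_1-\phi_2)|=O(\min(1,J^2t^2))$.

For $|t|\le\pi/2J$, the inequality $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$ gives $1-\operatorname{Re}\phi_2\ge2J^2t^2/\pi^2$. For $\pi/2J\le|t|\le\pi$, we have $\operatorname{Re}\phi_2=\sin(2Jt)/(2J\sin t)\le1/2$. Therefore

$$|\operatorname{Im}(\phi_1-\phi_2)|\le C_0(1-\operatorname{Re}\phi_2)$$

with an absolute constant $C_0$. Fix $T''$ with $d_k>C_0|b_k|$. Then

$$K_{kk}(0)-K_{kk}(t)\ge(d_k-C_0|b_k|)(1-\operatorname{Re}\phi_2(t)),$$

which proves the first assertion.

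Finally, $K_{kk}(0)=a_k\phi_1(0)+d_k$, whereas $|K_{kl}(t)|\le|\operatorname{Re}T'_{kl}|\phi_1(0)+O(1)$. Since $\phi_1(0)\to\infty$, the second assertion holds for large $J$. ∎

**Lemma 10 (Density).** *For fixed $M$, the span of the spaces $\mathcal R_\mu\mathcal F$, $\mu>0$, is dense in $\mathcal C$.*

*Proof.* The operator $G\frac d{dt}+H$ is an isomorphism from $\mathcal C$ onto the cellwise continuous antiperiodic functions. Each such function is the sum of an element of $\mathcal F$ and a continuous function. The operator sends $\mathcal R_\mu f$ to $f+(1-\mu)H\mathcal R_\mu f$. It therefore suffices to show that the spaces $\mathcal R_\mu\mathcal F$ with $\mu\ne1$ span a uniformly dense subspace of the continuous antiperiodic functions.

Let a bounded functional $\zeta$ annihilate them, and define row vectors by $\zeta_ju=\zeta(e^{\mathrm ijt}u)$. For odd $j_0$, the step function $e^{\mathrm ij_0h\lfloor t/h\rfloor}$ has Fourier coefficients equal to a nonzero constant times $1/j$ for $j\equiv j_0\pmod{2M}$, and zero otherwise. Hence

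$$\sum_{j\equiv j_0}j^{-1}\zeta_j(\mathrm ijI+\mu\Gamma)^{-1}=0\qquad(\mu>0,\ \mu\ne1).$$

The series is meromorphic in $\mu$, so it vanishes identically. Apply it to a vector $u$ in the generalized eigenspace of $\Gamma$ for an eigenvalue $\gamma$. Its residue at $\mu=-\mathrm ij/\gamma$ is $j^{-1}\zeta_j\Gamma^{-1}u$. Thus every $\zeta_j$ is zero, and $\zeta=0$. ∎

**Lemma 11 (Trajectories following all patterns).** *There are $M$, rates $\mu_1,\dots,\mu_q$, an inner product on $\mathcal X$, and vectors $v_s\in C_s$, such that $\Omega$ is self-adjoint and positive definite and (9) holds. Such an inner product and vectors still exist after small perturbations of the rates, $\Gamma$ and $\Gamma_d$.*

*Proof. Step 1: factoring the kernel.* Take $K$ from Lemma 9, with $T_j=\mathrm iX_jG^{\mathsf T}-Y_jH^{\mathsf T}$. The linear map from $(X,Y)$ to the diagonal of $T$ is onto, as shown there. So we can let $X_1,Y_1$ depend affinely on a small $\beta\in\mathbb R^n$, in such a way that the diagonal of $T_1$ changes by $\mathrm i\beta$. Then $K_{kk}'(0)=-\beta_k$.

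For small $\mu_1$ and large $\mu_2$, the equations

$$j(V_{1j}+V_{2j})=X_j,\qquad\mu_1V_{1j}+\mu_2V_{2j}=Y_j$$

have positive definite solutions for every $j$. For $\nu=1,2$, put

$$\Sigma_\nu(t)=\operatorname{Re}\sum_j(\mathrm ijG+\mu_\nu H)V_{\nu j}(\mathrm ijG+\mu_\nu H)^*e^{\mathrm ijt}.$$

Then $K=-\sum_\nu\mathcal R_{\mu_\nu}\Sigma_\nu$, with the operators acting on columns. The $r\times r$ matrix $S_\nu$ with blocks $\Sigma_\nu((\alpha-\alpha')h)$ is symmetric and positive semidefinite, because the coefficients of $\Sigma_\nu$ are Hermitian and positive definite.

For the standard basis vectors $e_b$ of $\mathcal F$, define

$$\xi_b=-\sum_\nu\mathcal R_{\mu_\nu}S_\nu e_b\in\mathcal C. \tag{12}$$

Extend the indices by $\xi_{(\alpha+M,k)}=-\xi_{(\alpha,k)}$, and likewise for $s_b$.

*Step 2: the peak on the grid.* We claim that, for large $M$ and a suitable $\beta$, the following property holds.

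> **(P)** On cell $\alpha$, we have $\xi^k_{(\alpha,k)}>|\xi^k_b|$ for all $b\not\equiv(\alpha,k)$ modulo $M$, with one exception at each endpoint. There, $\xi^k_{(\alpha,k)}-\xi^k_{(\alpha',k)}$ vanishes with nonzero one-sided derivative, where $\alpha'$ is the adjacent cell.

Let $\Pi$ replace a function on each cell by its value at the midpoint, and put

$$K^h(t,\sigma)=-\sum_\nu\mathcal R_{\mu_\nu}\Pi[\Sigma_\nu(\cdot-\sigma)](t).$$

Then $\xi^k_{(\alpha,l)}(t)=K^h_{kl}(t,(\alpha+\frac12)h)$ and $K^h(t+h,\sigma+h)=K^h(t,\sigma)$.

For smooth $u$, the difference $\Pi u-u$ is $O(h)$, and its antiperiodic primitive $U$ is $O(h^2)$. Hence $\mathcal R_\mu(\Pi u-u)=\Gamma_dU-\mu\Gamma\mathcal R_\mu U$ is $O(h^2)$, with derivative $O(h)$. It follows that $K^h(t,\sigma)-K(t-\sigma)$ and its first two $\sigma$-derivatives are $O(h^2)$, and that their one-sided $t$-derivatives are $O(h)$. These bounds are uniform for small $\beta$.

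Consider

$$\Delta_k(t)=h^{-1}\big[K^h_{kk}(t,h/2)-K^h_{kk}(t,-h/2)\big].$$

We have $\Delta_k(0)=\beta_k+O(h^2)$, and this expression is affine in $\beta$. For large $M$, the equations $\Delta_k(0)=0$ therefore form a nonsingular system, with solution $\beta=O(h^2)$. Moreover, $\Delta_k'(t)=-K_{kk}''(t)+O(h)>0$ for $|t|\le h$.

By shift invariance, this proves (P) for adjacent cells. Strict concavity of $K^h_{kk}(t,\cdot)$ on a fixed neighbourhood of $t$ handles the other nearby cells. Lemma 9 and uniform convergence handle the remaining indices. Antiperiodicity accounts for the absolute values.

*Step 3: a Riesz product.* For $t$ in cell $\alpha$, write $a=(\alpha,k)$ and set

$$y_s^k(t)=s_a\xi^k_a(t)\prod_{b\not\equiv a}\left(1+s_as_b\frac{\xi^k_b(t)}{\xi^k_a(t)}\right). \tag{13}$$

The product runs over indices modulo $M$, on which $s_b\xi_b$ is well defined.

By (P), $y_s^k$ has sign $s_a$ inside the cell. At an endpoint where $s^k$ does not jump, the formulas from the two cells agree and are nonzero. At an endpoint where it jumps, exactly one factor vanishes on each side, with nonzero derivative. Thus $y_s\in\mathcal C$ follows $s$.

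Expanding the product gives $\mathbb E_s[s_by_s]=\xi_b$. Hence $y_s^\perp=y_s-\sum_bs_b\xi_b$ satisfies $\mathbb E_s[s_by^\perp_s]=0$ for every $b$.

*Step 4: approximation.* By Lemma 10, after appending finitely many rates $\mu_3,\dots,\mu_q$, we can choose $u_s\in\mathcal X$ with $x_{u_s}$ arbitrarily close to $y_s^\perp$ in $\mathcal C$. Subtract $\sum_bs_b\mathbb E_{s'}[s'_bu_{s'}]$ from $u_s$. This preserves closeness and ensures that $\mathbb E_s[s_bu_s]=0$.

Next use (6) to correct the first component of $u_s$, so that $x_{u_s}$ and $y_s^\perp$ agree on the grid. The correction is a fixed bounded linear function of $y_s^\perp-x_{u_s}$. It is therefore small and preserves $\mathbb E_s[s_bu_s]=0$.

Put $S_\nu=0$ for $\nu\ge3$, and define

$$v_s=u_s-(S_\nu s)_\nu .$$

By (12), $x_{v_s}$ is close to $y_s$ and has the same grid values. So $v_s\in C_s$ and

$$\mathbb E_s[s\,v_{s,\nu}^{\mathsf T}]=-S_\nu. \tag{14}$$

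*Step 5: positivity and perturbations.* Replace every $S_\nu$ by $S_\nu+\eta I$, with $\eta>0$ small. We may also perturb the rates, $\Gamma$ and $\Gamma_d$ in the operators $\mathcal R_{\mu_\nu}$, keeping the matrices $S_\nu$ as the same functions of $\beta$.

Shift invariance is preserved. The equalities in (P) are thus still $n$ nonsingular affine equations in $\beta$, and a small change of $\beta$ restores them. The remaining requirements of (P) are open. The functions (13) change continuously in $\mathcal C$, so repeating the grid correction gives $v_s\in C_s$ satisfying (14).

Now all $S_\nu$ are positive definite. Define $\langle p,p'\rangle=\sum_\nu p_\nu^{\mathsf T}S_\nu^{-1}p'_\nu$. Then $\Omega$ is self-adjoint and positive definite, and (14) gives (9). ∎

**Lemma 12 (Moving residuals inward).** *Assume the conclusion of Lemma 11. There are $\rho_0\ge2$ and $\kappa>0$ with the following property. For every $p\in\mathcal L$ with $|p|>\rho_0$ and every nonzero $z\in\mathcal F\times\mathcal X$, there is a framework such that*

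*(i) outside the core $\{|p'|\le\rho_0\}$, its residual is $z$ at $p$ and zero elsewhere;*

*(ii) its residuals in the core have total norm at most $|p|^\kappa\|z\|$;*

*(iii) each of its vertices outside the core, including $p$, has positive weight and is connected to the core in each layer.*

*Proof.* We first construct a *template* for each unit vector $p\in\mathcal X$. This is a finite tree of links, with vertices not necessarily in the lattice, having these properties:

- It has one or three *outer* nodes, including $p$. Each has links of both layers to *leaves* of norm less than 1.
- All links and outer nodes have positive weights, and the residual vanishes at the outer nodes.
- The linear map from these weights to the residuals at the outer nodes is onto.

Give $p$ weight 1. Since $\langle\Omega p,p\rangle>0$, the vector $\Omega p$ is a combination, with positive coefficients, of a basis $u_j$ satisfying $\langle u_j,p\rangle>0$. Add diffusive links to $p-\eta u_j$, with $\eta$ small. They balance the $\mathcal X$-component of (8), and varying their weights controls that component fully.

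Call $s$ *active* if $\langle\cdot,p\rangle$ does not vanish identically on $\mathcal X_s$. For each active $s$, add sign links as follows.

- If $\langle v_s,p\rangle\ne0$, add a link to $p-\eta\operatorname{sign}(\langle v_s,p\rangle)v_s$, with weight $2^{-r}|\langle v_s,p\rangle|$.
- Otherwise, choose $v',v''\in C_s$ with $\langle v',p\rangle>0>\langle v'',p\rangle$. Add links of equal weight to $p-\eta v'$ and $p+\eta v''$.

For small $\eta$ all leaves have norm less than 1. By (9), the residual at $p$ is zero. Varying the sign weights controls it on the span of the active patterns.

A pattern $s$ is inactive exactly when $\langle\cdot,p\rangle$ is a combination of the $\mathrm{ev}_b$ with $J_bs\ne0$. Also, the patterns with $J_bs=0$ span $\ker J_b$. If $\langle\cdot,p\rangle$ is outside the span of all the $\mathrm{ev}_b$, every pattern is active. If its expansion involves two indices $b\ne b'$, the active patterns span $\ker J_b+\ker J_{b'}=\mathcal F$. In both cases the template is complete.

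In the remaining case, $\langle\cdot,p\rangle$ is a multiple of a single $\mathrm{ev}_b$. The active patterns then span $\ker J_b$, and $J_bFp=0$. By (9), $J_bF=\langle u,\cdot\rangle$ with $u=\mathbb E_s[(J_bs)v_s]$. Since $F$ is onto, $u\ne0$, and so

$$0<|u|^2=\mathbb E_s[(J_bs)(J_bFv_s)].$$

Choose $s$ with $(J_bs)(J_bFv_s)>0$. Add outer nodes $p^\pm=p\pm\eta'v_s$ of weight 1. Join each to $p$ by a sign link of weight $\eta'J_bFv_s/J_bs$, and give each a translated copy of the leaves of $p$.

The two new forces at $p$ cancel. The residuals at $p^\pm$ are $O(\eta')$ and lie in $\ker J_b\times\mathcal X$. For small $\eta'$, the new leaves have norm less than 1, and small changes of their link weights remove these residuals. The weights of $p^\pm$ control the missing $J_b$-components at $p^\pm$, and either new link controls the one at $p$. This completes the template.

Now let $p$ be a lattice point of large norm $\rho$, with $p/\rho$ near the base point of a template. Dilate the template by $\rho$ and root it at $p$. Round each link vector to the lattice with error $O(1)$, staying in $\mathcal X_s$ for sign links. Since the template is a tree, these roundings are independent. Divide the node weights and diffusive weights by $\rho$.

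In these rescaled weights, the map to the outer residuals is a small perturbation of a surjective map with a strictly positive kernel vector. Hence strictly positive rescaled weights of size $O(\|z\|)$ produce residual $z$ at $p$ and zero at the other outer nodes.

By compactness of the unit sphere, finitely many templates suffice. There are thus uniform constants $\rho_0$, $C$ and $\gamma<1$ such that, for $\rho>\rho_0$, all leaves have norm at most $\gamma\rho$ and their residuals have total norm at most $C\|z\|$.

Each leaf receives a nonzero residual from its link. If the leaf is outside the core, cancel that residual by the same construction. The process ends after $O(\log|p|)$ generations, and each generation multiplies the total residual by at most $C$. This gives (i) and (ii). Every vertex outside the core is an outer node of some template, and has links of both layers to the next generation. This gives (iii). ∎
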